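# How Much Augmentation Does Student Specialization Need? A Sharp Threshold for Low-Rank Images

Claude

*Autonomous unpublished manuscript*

## Abstract

When the data fill only an $r$-dimensional subspace of $\mathbb R^d$, a ReLU student can fit its teacher perfectly and still differ from it outside that subspace. We ask how many shifted copies of the data remove this freedom. Consider two-layer networks with nonzero biases and $K$ nodes in total. For almost every data subspace with $\log(dK)\ll r\ll d$, the answer is $(1+o(1))\frac dr\log_2K$, whichever shifts are used. Above this threshold, every student that fits the augmented data is fully specialized and equals the teacher everywhere. Below it, a perfectly fitting student may share no node with the teacher, even when the augmented data have full rank. Allowing zero biases costs at most a further factor $O(\log\log K)$. For convolutional networks with average pooling, data of logarithmic rank already force full specialization without augmentation.

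## 1 Introduction

Yang et al. (2021) explain adversarial examples through incomplete *student specialization*. On data confined to a subspace $\mathcal X$, student nodes recover the projections of the teacher's weights onto $\mathcal X$. The remaining components are unconstrained, and an attacker can exploit them. Their experiments show that crops, flips and rotations improve specialization, and they propose principled augmentation as a route to robustness.

Their theory does not say how much augmentation is needed. Shifting the images produces finitely many copies of $\mathcal X$. The union contains no ball of dimension above $\dim\mathcal X$, so their bound in terms of inscribed radii gives nothing for the full weights. Their partial specialization theorem applies to each copy separately, but the student node that matches a given teacher node may change from copy to copy. This raises the question we study:

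> *How many shifted copies of a low-rank dataset force these partial matches to become one full match?*

A natural guess is about $d/r$ copies, enough to span the input space. We show that this guess is off by a factor of exactly $\log_2K$ to leading order.

**(1)** For nonzero biases we locate the threshold, including its constant. Each doubling of the width costs about $d/r$ further shifts (Theorems 1 and 2).

**(2)** For arbitrary biases we locate it within a factor $O(\log\log K)$ (Theorem 3).

**(3)** For networks with shared weights we determine, up to a constant, the data rank at which augmentation becomes unnecessary (Corollary 2).

The lower bound holds for arbitrary subspaces. So for generic data, ordinary shifts are asymptotically as effective as any linear augmentation, even one designed with knowledge of the data and the teacher.

## 2 Related Works

**Teacher-student setting.** Tian (2020) proves specialization when the data contain an open set, and Yang et al. (2021) treat a single subspace. Zhou et al. (2021) prove specialization at small loss under Gaussian inputs. Melamed et al. (2023) show that networks trained on a subspace are vulnerable to perturbations orthogonal to it. We know of no earlier threshold for augmented low-rank data.

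**Discrete tomography.** Our problem is related to recovering a finite set from its projections. Matoušek et al. (2008) show that $n$ suitably chosen directions in the plane determine every set of $2^{\Omega(n/\log n)}$ points. Dym et al. (2025) give a linear upper bound and a logarithmic lower bound on the number of directions in every dimension; see also Lester and Sørensen (2026). Theorem 1 adapts the classical cube construction from this literature.

In those works the directions can be chosen freely. Here every projection is a prescribed shift of a single one. Relations among directions can matter greatly: some lattice directions admit ambiguous sets of polynomial size (Alpers and Larman, 2015). Zero biases add a second difficulty, since each projected weight is then known only up to scale.

**Subspace designs.** Guruswami and Kopparty (2016) construct maps of rank $r$ whose kernels have small total intersection with every subspace of dimension well below $r$. Brakensiek et al. (2025) turn such bounds into entropy inequalities, using the discrete Brascamp–Lieb inequality of Christ et al. (2013). We follow that route. Our main new ingredient is a design bound for shifts that holds up to dimension *exponential* in $r$, with dimension measured over the algebraic numbers. The rank estimate behind it is similar in spirit to the bounds of Haagerup and Thorbjørnsen (1999) for Gaussian block matrices, but has an elementary proof.

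## 3 Teacher-Student Setting with Augmented Low-Dimensional Input

### 3.1 Network and data assumptions

**Networks.** The student is
$$f(x)=v_0+\sum_k v_k\,\sigma(w_k^\top x+b_k),\qquad \sigma(t)=\max(t,0),$$
with nonzero $w_k\in\mathbb R^d$ and fan-out weights $v_k\in\mathbb R^C$. The teacher $f^*$ has the same form, with starred parameters. Together they have at most $K\ge2$ hidden nodes. We assume no bound on the weights and no separation between nodes.

The boundary of node $k$ is $\partial E_k=\{x:w_k^\top x+b_k=0\}$. The *net fan-out* of a hyperplane $H$ is
$$c(H)=\sum_{k:\,\partial E_k=H}\|w_k\|v_k-\sum_{j:\,\partial E_j^*=H}\|w_j^*\|v_j^*.$$
Since $\sigma(t)=(t+|t|)/2$,
$$f(x)-f^*(x)=\text{(an affine function)}+\tfrac12\sum_H c(H)\operatorname{dist}(x,H).\tag{1}$$

We call $H$ *unmatched* if $c(H)\ne0$. The student is *fully specialized* if no hyperplane is unmatched. For a teacher with distinct boundaries and nonzero fan-out weights, this has two consequences. Every teacher node $j$ has a student node $k$ with $(w_k,b_k)=\lambda(w_j^*,b_j^*)$ for some $\lambda\neq0$. The student nodes on any other hyperplane have zero net fan-out. The sign of $\lambda$ cannot be fixed in general, because $\sigma(t)-\sigma(-t)=t$.

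**Data.** Inputs are images with $m$ channels on the pixel grid $G=\mathbb Z_{h_1}\times\mathbb Z_{h_2}$, so $d=m|G|$. The data subspace $\mathcal X$ is the column space of $B\in\mathbb R^{d\times r}$, where $1\le r<d$.

We call $\mathcal X$ *generic* if the entries of $B$ are algebraically independent over $\mathbb Q$. This holds with probability one whenever $B$ has a density. Some such condition is needed, since a shift-invariant subspace gains nothing from shifts.

**Augmentation.** Let $\tau_a$ be the cyclic shift by $a\in G$. A set $A\subseteq G$ of $n\geq1$ shifts produces the copies $\mathcal X_a=\tau_a\mathcal X$, $a\in A$. The student *fits the augmented data* if $f=f^*$ on all these copies. As in the noiseless theorem of Yang et al. (2021), we study the state after training, with infinitely many samples.

### 3.2 Two-layer student specialization under shifts

We begin with what a wide student can hide.

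**Theorem 1 (Too Few Copies).** *Let $\mathcal X_1,\dots,\mathcal X_n$ be any subspaces of dimension $r<d$, and put $k=\big\lceil n/\lfloor (d-1)/r\rfloor\big\rceil$. Let the teacher have $K^*$ nodes, all with nonzero biases. Each of the following is achieved by some student with nonzero biases that equals $f^*$ on every $\mathcal X_i$.*

*(a) The student has $(2^k-1)K^*$ nodes and shares no boundary with the teacher.*

*(b) Given a nonzero data point $x_0$ and $\delta,M>0$, the student consists of the teacher's nodes and $2^k$ further nodes, and $\|f(x')-f^*(x')\|\ge M$ at some $x'$ with $\|x'-x_0\|<\delta$.*

The proof is in Appendix A.2. For the converse, assume $r\ge8\ln(dK)$ and define
$$\kappa=r-\sqrt{2r\ln(dK)},\qquad \Lambda=\frac d\kappa\le\frac{2d}r.$$
Some logarithmic lower bound on $r$ is unavoidable. There are only $d/m$ shifts, and by Theorem 1 all of them together fail when $r\le\frac m2\lfloor\log_2K\rfloor$.

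**Theorem 2 (Full Specialization from Shifts).** *Let $\mathcal X$ be generic and $r\ge8\ln(dK)$. The following hold for every set $A$ of $n$ shifts, every teacher and every student.*

*(a) Suppose $f=f^*$ on relatively open sets $R_a\subseteq\mathcal X_a$, $a\in A$. Let $S$ be the set of unmatched hyperplanes that miss the origin. If $S\neq\emptyset$, then*
$$\frac1{|S|}\sum_{H\in S}\#\{a\in A:H\cap R_a\ne\emptyset\}\le\Lambda\log_2|S|.$$

*(b) Suppose the student fits the augmented data and $n>\Lambda\log_2(2K)$. Then every unmatched hyperplane passes through the origin. If all biases are nonzero, the student is fully specialized and $f=f^*$ on $\mathbb R^d$.*

The proof is in Appendix A.6. Part (a) covers bounded data regions. If all biases are nonzero and every boundary meets more than $\Lambda\log_2K$ of the regions, the student is fully specialized.

Call $A$ *sufficient* if every student that fits the augmented data equals its teacher on $\mathbb R^d$, over all pairs with nonzero biases and at most $K$ nodes.

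**Corollary 1 (Sharp Threshold).** *Under the assumptions of Theorem 2:*

- *no set of at most $\lfloor (d-1)/r\rfloor\lfloor\log_2K\rfloor$ shifts is sufficient;*
- *every set of more than $\Lambda\log_2(2K)$ shifts is sufficient.*

*If $K\to\infty$, $\ln(dK)=o(r)$ and $r=o(d)$, both quantities equal*
$$(1+o(1))\,\frac dr\log_2K.$$

A student could still hide an error in nodes of zero bias. Slightly more augmentation excludes this too.

**Theorem 3 (Arbitrary Biases).** *There is an absolute constant $C_0$ with the following property. Let $\mathcal X$ be generic, $K\ge4$ and $r\ge8\ln(dK)$. Suppose*
$$n\ge C_0\,\frac dr\,\log_2K\,\log_2\log_2K.$$
*Then every student that fits the augmented data is fully specialized, and $f=f^*$ on $\mathbb R^d$.*

The proof is in Appendix A.11.

For square images, these results extend to flips and quarter turns. Any composition of these with shifts has the form $\tau_a\rho$, where $\rho$ is one of the eight symmetries of the square. Among $8n$ distinct transformations, some $n$ share the same $\rho$, and $\rho\mathcal X$ is again generic. The upper bounds therefore hold with an extra factor of 8, and Theorem 1 applies unchanged.

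## 4 Robustness in the Augmented Teacher-Student Setting

### 4.1 Adversarial examples on full-rank data

An *oracle-adversarial* example is a point near the data where student and teacher disagree. Above the threshold there are none, at any perturbation radius. Below it, two diagnostics used by Yang et al. (2021) can miss them.

*Rank of the data.* Any $n>\Lambda$ shifts already span $\mathbb R^d$ (Appendix A.6). So over a range of $n$ spanning a factor of order $\log K$, the data have full rank while Theorem 1 still applies.

*Best normalized correlation.* The student of Theorem 1(b) contains every teacher node. Each teacher node thus has a perfectly correlated student node, although the adversarial error is arbitrarily large.

For example, take $32\times32$ color images with $r=300$ and $K=1024$, so that $\Lambda\approx14.97$. Any 15 shifts span the input space, no 100 are sufficient, and any 165 are. Shifting by up to four pixels along each axis (81 copies) is not sufficient, while shifting by up to six (169 copies) is.

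### 4.2 Weight sharing

Consider a circular convolution with filters of any size, followed by global average pooling:
$$f(x)=v_0+\sum_k\frac{v_k}{|G|}\sum_{a\in G}\sigma(w_k^\top\tau_ax+b_k).$$
Two such networks that agree on $\mathcal X$ agree on all its shifts.

**Corollary 2 (Critical Rank under Weight Sharing).** *Consider teachers and students of this form, with nonzero biases and at most $K_0$ filters in total, where $K_0\ge d$.*

*(a) If $\mathcal X$ is generic and $r\ge17\,m\log_2K_0$, then $f=f^*$ on $\mathcal X$ implies full specialization and $f=f^*$ on $\mathbb R^d$.*

*(b) If $r\le\frac m2\lfloor\log_2K_0\rfloor$, then for every $\mathcal X$ some such pair agrees on $\mathcal X$ but not on $\mathbb R^d$.*

A fully connected network needs rank $d$ for this conclusion. With weight sharing, the critical rank is $\Theta(m\log K_0)$.

### 4.3 Why do so few copies suffice?

An unmatched boundary creates a kink in $f-f^*$. On each copy that it meets, another unmatched boundary must cancel this kink. So if we draw an unmatched node at random, its projection onto that copy loses at least one bit of its identity.

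The identity carries at most $\log_2K$ bits. Lemma 4 shows that the losses, summed over all shifts, are at most $\Lambda$ times this amount. To prove it we pass to Fourier coordinates, where the shifts act diagonally and the data subspace supplies one independent vector per coordinate. We then add the coordinates in random order and track the rank of the resulting linear system.

## 5 Conclusion and Future Work

For generic low-rank images and nonzero biases, about $\frac dr\log_2K$ shifts turn partial specialization into full specialization, and no linear augmentation does asymptotically better. We have not determined whether the factor $\log\log K$ in Theorem 3 is necessary, nor the exact constant when $r$ is comparable to $\log K$. Our results concern exact fitting by two-layer networks. They give no error bound under approximate fitting, and they do not say which student gradient descent selects below the threshold.

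# Supplementary Materials

## A Proofs

Write $\pi_a(w)=B^\top\tau_a^\top w$ for $w\in\mathbb C^d$. For real $w$, this vector records the restriction of $x\mapsto w^\top x$ to $\mathcal X_a$.

Let $\mathbb F\subset\mathbb C$ be the field of algebraic numbers. Fix a Fourier basis $e_1,\dots,e_d$ with entries in $\mathbb F$, so that $\tau_a^\top e_s=\chi_s(a)e_s$. Each character of $G$ occurs $m$ times among the $\chi_s$. Put $x_s=B^\top e_s\in\mathbb C^r$. Then
$$\pi_a\Big(\sum_s\hat w_se_s\Big)=\sum_s\chi_s(a)\,\hat w_s\,x_s.\tag{2}$$
If $\mathcal X$ is generic, the entries of $x_1,\dots,x_d$ are algebraically independent over $\mathbb F$.

### A.1 Lemma 1

**Lemma 1 (Kinks Must Cancel).** *Let $f=f^*$ on a relatively open subset $R$ of a subspace $\mathcal U$. Suppose $H$ is unmatched, meets $R$, and does not contain $\mathcal U$. Then some unmatched $H'\ne H$ satisfies $H'\cap\mathcal U=H\cap\mathcal U$.*

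*Proof.* Suppose not. Every other unmatched hyperplane either contains $\mathcal U$, in which case its term in (1) vanishes on $\mathcal U$, or meets $H\cap\mathcal U$ in a proper, possibly empty, affine subspace. Choose a point of $H\cap R$ outside these finitely many proper subspaces. Near this point, within $\mathcal U$, the term of $H$ in (1) is not affine and all other terms are. This contradicts $f=f^*$ on $R$. ∎

Taking $\mathcal U=\mathbb R^d$ shows that $f-f^*$ cannot vanish on an open set that meets an unmatched hyperplane.

### A.2 Theorem 1

*Proof.* Divide the subspaces into $k$ groups of size at most $\lfloor(d-1)/r\rfloor$. Choose $p_i$ orthogonal to the $i$-th group with $\|p_i\|=3^i$. The subset sums $p_J=\sum_{i\in J}p_i$, $J\subseteq[k]$, are distinct. For $w\in\mathbb R^d$, $b\neq0$ and $t>0$, define
$$h_{w,b}(x)=\sum_{J\subseteq[k]}(-1)^{|J|}\,\sigma\big((w+tp_J)^\top x+b\big).\tag{3}$$
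If $p_i^\top x=0$, the terms $J$ and $J\cup\{i\}$ cancel for every $J\not\ni i$. So $h_{w,b}$ vanishes on all the subspaces.

(a) Take $f=f^*-\sum_jv_j^*h_{w_j^*,b_j^*}$. The terms with $J=\emptyset$ remove the teacher's nodes, leaving $(2^k-1)K^*$ nodes. Their boundaries lie at distances $|b_j^*|/\|w_j^*+tp_J\|$ from the origin. For large $t$, each is closer to the origin than every teacher boundary.

(b) Take $w=x_0$ and $b=-\|x_0\|^2$, and choose $t$ so that every $w+tp_J$ is nonzero. The nodes in (3) have distinct weights and the same nonzero bias, so their boundaries are distinct. The boundary for $J=\emptyset$ contains $x_0$. By Lemma 1, $h_{w,b}$ is nonzero somewhere within distance $\delta$ of $x_0$. Now take $f=f^*+v\,h_{w,b}$ with $\|v\|$ large. ∎

### A.3 Lemma 2

**Lemma 2 (Poisson Bound on Nullity).** *Let $W_1,\dots,W_d$ be subspaces of a finite-dimensional complex space $Y$, and put $D=\sum_s\dim W_s$. Suppose that*
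$$\sum_s\dim(W_s\cap U)\le\kappa\dim U\quad\text{for every subspace }U\subseteq Y.$$
*Then for all $(x_1,\dots,x_d)$ in a nonempty Zariski open subset of $(\mathbb C^r)^d$, the map*
$$\bigoplus_sW_s\to Y\otimes\mathbb C^r,\qquad (y_s)\mapsto\sum_sy_s\otimes x_s$$
*has nullity at most $D\cdot\Pr[\operatorname{Poisson}(\kappa)\ge r]$.*

*Proof.* For $I\subseteq[d]$ and $0\le j\le r$, let
$$\mathcal N_j(I)=\Big\{(y_s)\in\bigoplus_{s\in I}W_s:\ \sum_{s\in I}x_{s,i}\,y_s=0\text{ for }1\le i\le j\Big\}.$$
On a nonempty Zariski open set, all these spaces have their smallest possible dimensions, which we call $\nu_j(I)$. Fix $(x_s)$ in this set.

For $j\ge1$, let $U_j(I)\subseteq Y$ be the image of $\mathcal N_{j-1}(I)$ under $(y_s)\mapsto\sum_sx_{s,j}y_s$. This space grows with $I$, and
$$\dim U_j(I)=\nu_{j-1}(I)-\nu_j(I).$$

Take $s\notin I$ and replace $x_s$ by the $j$-th unit vector. An element of $\mathcal N_j(I\cup\{s\})$ then corresponds to an element of $\mathcal N_{j-1}(I)$ whose image lies in $W_s$. The space of these has dimension $\nu_j(I)+\dim(W_s\cap U_j(I))$, which is therefore an upper bound on $\nu_j(I\cup\{s\})$. Since $U_j$ is monotone, for all $I$ and $s$ we get
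$$\nu_j(I\cup\{s\})-\nu_j(I\setminus\{s\})\le\dim(W_s\cap U_j(I)).$$

Let $I$ contain each index independently with probability $t$, and put $\phi_j(t)=\mathbb E\,\nu_j(I)$. Differentiating the product measure (the Margulis–Russo formula) and applying the hypothesis gives
$$\phi_j'(t)=\mathbb E\sum_s\big[\nu_j(I\cup\{s\})-\nu_j(I\setminus\{s\})\big]\le\kappa\,\mathbb E\dim U_j(I)=\kappa(\phi_{j-1}-\phi_j).$$

The functions $\psi_j(t)=D\Pr[\operatorname{Poisson}(\kappa t)\ge j]$ satisfy $\psi_j'=\kappa(\psi_{j-1}-\psi_j)$. Also $\phi_0\le D=\psi_0$, and $\phi_j(0)=\psi_j(0)=0$ for $j\ge1$. Since
$$\big(e^{\kappa t}(\phi_j-\psi_j)\big)'\le\kappa e^{\kappa t}(\phi_{j-1}-\psi_{j-1}),$$
induction on $j$ gives $\phi_j\le\psi_j$ on $[0,1]$. Take $j=r$ and $t=1$. ∎

### A.4 Lemma 3

**Lemma 3 (Shifts Form a Subspace Design).** *Let $\mathcal X$ be generic and $r\ge8\ln(dK)$. Let $V\subset\mathbb C^d$ be an $\mathbb F$-linear subspace with $\dim_{\mathbb F}V\le K$, and put $V_a=V\cap\ker\pi_a$. Then*
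$$\sum_{a\in G}\dim_{\mathbb F}V_a\le\Lambda\dim_{\mathbb F}V.$$

*Proof.* Let $V$ be a counterexample of least dimension. Write $V^*=\operatorname{Hom}_{\mathbb F}(V,\mathbb C)$, a complex space of dimension $\dim_{\mathbb F}V$. Define $V_a^*$ in the same way.

**Step 1. Restrictions have large total rank.** We claim that every complex subspace $Q\subseteq V^*$ satisfies
$$\sum_a\dim(Q|_{V_a})\ge\Lambda\dim Q.\tag{4}$$
First let $Q\neq0$ be defined over $\mathbb F$. It is the annihilator of a proper $\mathbb F$-subspace $V'\subset V$, and
$$\dim(Q|_{V_a})=\dim_{\mathbb F}V_a-\dim_{\mathbb F}(V_a\cap V').$$
The lemma holds for $V'$ and fails for $V$. Subtracting the two inequalities gives (4).

In general, the subspaces of a given dimension that violate (4) form a subvariety of a Grassmannian, defined over $\mathbb F$ by a finite union of rank conditions. It has no point over the algebraically closed field $\mathbb F$, so it is empty.

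**Step 2. The hypothesis of Lemma 2.** Let $Y=\bigoplus_aV_a^*$. For each character $\chi$, define
$$\iota_\chi:V^*\to Y,\qquad \iota_\chi(T)=\big(\chi(a)\,T|_{V_a}\big)_{a\in G}.$$
This map is injective, by (4) applied to lines. Let $W_\chi$ be its image.

Fix a subspace $U\subseteq Y$. Let $\mathcal Q$ be the space of functions $\Phi:G\to V^*$ of the form
$$\Phi(a)=\sum_\chi\chi(a)T_\chi,\qquad T_\chi\in\iota_\chi^{-1}(U).$$
It is invariant under translations, and $\dim\mathcal Q=\sum_\chi\dim(W_\chi\cap U)$. For $g\in G$, put
$$L_g\Phi=\big(\Phi(a+g)|_{V_a}\big)_a=\sum_\chi\chi(g)\,\iota_\chi(T_\chi).$$
Thus $L_g$ maps $\mathcal Q$ into $U$.

Order $G$ arbitrarily and let
$$Q_g=\{\Phi(g):\Phi\in\mathcal Q,\ \Phi(g')=0\text{ for all }g'<g\}.$$
Then $\sum_g\dim Q_g=\dim\mathcal Q$. Filter $\mathcal Q$ by the first position at which $\Phi$ may be nonzero, and list the components of $L_g$ in the order of $a+g$. This makes $L_g$ block triangular, with diagonal blocks of ranks $\dim(Q_{a+g}|_{V_a})$. Hence
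$$\dim U\ge\sum_a\dim(Q_{a+g}|_{V_a}).$$
Averaging over $g$ and using (4) gives $\dim U\ge\frac{\Lambda}{|G|}\dim\mathcal Q$. Each character occurs $m$ times, so
$$\sum_{s=1}^d\dim(W_{\chi_s}\cap U)\le\frac{m|G|}{\Lambda}\dim U=\kappa\dim U.$$

**Step 3. Contradiction.** Write $\kappa=(1-\eta)r$, where $\eta=\sqrt{2\ln(dK)/r}$. The Chernoff bound gives
$$\Pr[\operatorname{Poisson}(\kappa)\ge r]\le e^{r(\eta+\ln(1-\eta))}<e^{-r\eta^2/2}=\frac1{dK}.$$
We have $D=d\dim_{\mathbb F}V\le dK$, so the nullity in Lemma 2 is less than one. Therefore
$$(T_s)\mapsto\sum_s\iota_{\chi_s}(T_s)\otimes x_s$$
is injective for some choice of $(x_s)$. Its minors are polynomials over $\mathbb F$ in the entries of the $x_s$. It is thus injective at the algebraically independent vectors in (2).

Now let $T_s\in V^*$ be the $s$-th Fourier coordinate restricted to $V$. These functionals are not all zero. By (2) and the definition of $V_a$, the tuple $(T_s)$ lies in the kernel. This is a contradiction. ∎

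Taking $V=\mathbb Fw$ gives a fact that we use repeatedly:
$$\#\{a\in G:\pi_a(w)=0\}\le\Lambda\qquad\text{for every }w\ne0.\tag{5}$$

### A.5 Lemma 4

Write $\operatorname{Ent}$ for Shannon entropy in bits.

**Lemma 4 (Total Loss of Information).** *Under the assumptions of Lemma 3, every random vector $P\in\mathbb R^d$ with at most $K$ values satisfies*
$$\sum_{a\in G}\operatorname{Ent}(P\mid\pi_aP)\le\Lambda\operatorname{Ent}(P).$$

*Proof.* We use the following form of the discrete Brascamp–Lieb inequality (Christ et al., 2013; Brakensiek et al., 2025) and include its standard proof. Let $V_a$ be finitely many subspaces of a finite-dimensional space $V$ over any field. Suppose $\theta_a\ge0$ and
$$\sum_a\theta_a\dim(V'\cap V_a)\le\dim V'\quad\text{for all subspaces }V'\subseteq V.\tag{6}$$
Then $\sum_a\theta_a\operatorname{Ent}(P\mid P\bmod V_a)\le\operatorname{Ent}(P)$ for every finitely supported $P$ in $V$.

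We induct on $\dim V$, discarding indices with $V_a=0$. Condition (6) consists of finitely many distinct inequalities and forces $\theta_a\le1$. It therefore defines a polytope, and it suffices to treat a vertex $\theta$.

If no nonzero proper $V'$ gives equality in (6), the vertex has at most one nonzero coordinate. The claim then follows from $\theta_a\le1$.

Otherwise, fix such a $V'$. Condition (6) holds in $V'$ for the subspaces $V_a\cap V'$. Subtracting the equality for $V'$ shows that it also holds in $V/V'$ for the images $\bar V_a$. With $\bar P=P\bmod V'$, the chain rule gives
$$\operatorname{Ent}(P\mid P\bmod V_a)\le\operatorname{Ent}(\bar P\mid\bar P\bmod\bar V_a)+\operatorname{Ent}\big(P\mid\bar P,\ P\bmod(V_a\cap V')\big).$$
Apply the induction hypothesis in $V/V'$ and, conditionally on $\bar P$, in each coset of $V'$. The weighted sum is at most $\operatorname{Ent}(\bar P)+\operatorname{Ent}(P\mid\bar P)=\operatorname{Ent}(P)$.

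To obtain the lemma, let $V$ be the $\mathbb F$-span of the values of $P$, and take $\theta_a=1/\Lambda$. Lemma 3 supplies (6). ∎

### A.6 Theorem 2

*Proof.* (a) Write each $H\in S$ uniquely as $\{x:u_H^\top x=1\}$. Suppose $H$ meets $R_a$. Since $H$ misses the origin, it does not contain $\mathcal X_a$. Lemma 1 gives another unmatched $H'$ with the same intersection with $\mathcal X_a$. This intersection misses the origin, so $H'\in S$ and $\pi_a(u_{H'})=\pi_a(u_H)$.

Let $H$ be uniform on $S$ and put $P=u_H$. Whenever $H$ meets $R_a$, the fiber of $\pi_a$ through $u_H$ contains at least two values of $P$. Hence
$$\operatorname{Ent}(P\mid\pi_aP)\ge\Pr[H\cap R_a\ne\emptyset].$$
Sum over $a\in A$ and apply Lemma 4, with $\operatorname{Ent}(P)=\log_2|S|$.

(b) A hyperplane $H\in S$ misses $\mathcal X_a$ only if $\pi_a(u_H)=0$. If $S\ne\emptyset$, then (5) and part (a) give $n-\Lambda\le\Lambda\log_2K$, contrary to the hypothesis. So $S=\emptyset$.

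If all biases are nonzero, no hyperplane is unmatched, and $f-f^*$ is affine by (1). Since $n>\Lambda$, (5) shows that the copies span $\mathbb R^d$. An affine function that vanishes on them is zero. ∎

*Remark.* Part (a) also holds under the zero-gradient condition of Yang et al. (2021), which says that $v_k^\top(f-f^*)=0$ at all data points where student node $k$ is active. One counts a copy for $H$ only if $H$ meets $R_a$ in the open active region of some student node $k$ with $v_k^\top c(H)\neq0$. The proof is unchanged after applying Lemma 1 to $v_k^\top f$ and $v_k^\top f^*$.

### A.7 Corollaries 1 and 2

*Proof of Corollary 1.* If $n\le\lfloor(d-1)/r\rfloor\lfloor\log_2K\rfloor$, then $2^k\le K$ in Theorem 1. Apply part (a) to a teacher with one node and nonzero fan-out. Its boundary is unmatched, so $f\ne f^*$. The upper bound is Theorem 2(b), and the asymptotics follow from the definition of $\Lambda$. ∎

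*Proof of Corollary 2.* (a) The networks have at most $K=K_0|G|\le K_0^2$ nodes, and they agree on all $|G|$ copies. We have $8\ln(dK)\le24\ln K_0\le r$, and
$$\Lambda\log_2(2K)\le\frac{6m|G|\log_2K_0}{r}<|G|.$$
So Theorem 2(b) applies.

(b) Use (3) for all $|G|$ copies, with $t=b=1$. Since $\lfloor(d-1)/r\rfloor\ge d/(2r)$, we have $k\le\lceil2r/m\rceil\le\log_2K_0$. The average of $h_{w,1}(\tau_ax)$ over $a\in G$ uses at most $K_0$ filters and vanishes on $\mathcal X$.

Choose $w$ so that all $w+p_J$ are nonzero, and so that $\tau_a^\top(w+p_J)\ne w$ unless $a=0$ and $J=\emptyset$. This excludes only finitely many proper affine subspaces. Give the filter $J=\emptyset$ to the teacher, and give the others, with opposite signs, to the student. The hyperplane $w^\top x+1=0$ is then unmatched. ∎

### A.8 Lemma 5

The remaining sections prove Theorem 3. We will move $B$ to a special complex matrix built from polynomial evaluations.

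Put $h_0=m$ and $\omega_i=e^{2\pi\sqrt{-1}/h_i}$ for $i=0,1,2$. Use Fourier coordinates to identify $w\in\mathbb C^d$ with a polynomial $w(z)$ in $z=(z_0,z_1,z_2)$, of degree less than $h_i$ in $z_i$, so that
$$(\tau_a^\top w)(z)=w(a\cdot z),\qquad a\cdot z=(z_0,\ \omega_1^{a_1}z_1,\ \omega_2^{a_2}z_2).$$

Let $Z=Z_0\times Z_1\times Z_2$, where $Z_i=\{t\omega_i^j:t\in\{1,\dots,120\},\ 0\le j<h_i\}$. Then $G$ acts freely on $Z$, and $N:=|Z|=120^3d$. Write $\gamma z=(2z_0,3z_1,5z_2)$ and define
$$[p,p'](z)=p(z)\,p'(\gamma z)-p'(z)\,p(\gamma z).$$
This is a folded Wronskian, as used by Guruswami and Kopparty (2016).

**Lemma 5 (Testing Proportionality).** *If $p,p'$ are linearly independent, then $[p,p']$ vanishes at no more than $N/20$ points of $Z$. In particular, for $p\neq0$, at most $N/20$ points satisfy $p(z)=p(\gamma z)=0$.*

*Proof.* The bracket is bilinear and alternating. We may therefore assume that $p$ and $p'$ are monic, with different lexicographically leading monomials $z^\alpha$ and $z^\beta$. The coefficient of $z^{\alpha+\beta}$ in the bracket is
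$$2^{\beta_0}3^{\beta_1}5^{\beta_2}-2^{\alpha_0}3^{\alpha_1}5^{\alpha_2}\ne0.$$
The bracket has degree less than $2h_i$ in $z_i$. By the Schwartz–Zippel bound, it vanishes on a fraction at most $\sum_i2h_i/|Z_i|=1/20$ of $Z$. For the last statement, pair $p$ with any independent $p'$. ∎

**Setup for Lemmas 6 and 7.** Fix a vertex set $S$ of size $s\le K$ and matchings $M_a$ on $S$, for $a\in A$. We call $a$ the *color* of the edges of $M_a$. Edges of different colors are counted separately.

Given points $\zeta_1,\dots,\zeta_q\in Z$, let $B(\zeta)\in\mathbb C^{d\times2q}$ be the matrix whose columns represent the functionals $w\mapsto w(\zeta_k)$ and $w\mapsto w(\gamma\zeta_k)$. When $\pi_a$ is formed from $B(\zeta)$,
$$\pi_a(p)\wedge\pi_a(p')=0\quad\Longrightarrow\quad[p,p'](a\cdot\zeta_k)=0\text{ for all }k.\tag{7}$$
Here $\wedge$ is the exterior product, which vanishes exactly on dependent pairs.

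Say that draw $k$ *gives color $a\in A$ to $z$* if $a\cdot\zeta_k=z$. Take the draws independent and uniform. For a fixed $z$, each draw gives at most one color, and it gives each particular color with probability $1/N$.

### A.9 Lemma 6

This lemma uses a spectral argument of the kind familiar from lower bounds for two-query locally decodable codes (Kerenidis and de Wolf, 2004).

**Lemma 6 (Many Edges Collapse).** *Suppose there are $e\ge ns/4$ edges and $\mu:=nq/N\ge400\ln(2K)$. Then some $B'\in\mathbb C^{d\times2q}$ has the following property, with $\pi_a$ formed from $B'$. Whenever nonzero vectors $(w_u)_{u\in S}$ satisfy*
$$\pi_a(w_u)\wedge\pi_a(w_v)=0\qquad(uv\in M_a,\ a\in A),\tag{8}$$
*more than $ns/12$ edges join proportional vectors.*

*Proof.* Let $\mathbf M$ be the sum of the adjacency matrices of all the matchings. Let $\mathbf M_z$ be the corresponding sum over the colors given to $z$, with multiplicity, and let $n_z$ be the number of terms. Then $\mathbb E\mathbf M_z=\frac qN\mathbf M$ and $\mathbb En_z=\mu$.

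We use the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1). If $X_k$ are independent, centered, symmetric $s\times s$ matrices with $\|X_k\|\le L$ and $\|\sum_k\mathbb EX_k^2\|\le v$, then
$$\mathbb E\Big\|\sum_kX_k\Big\|\le\sqrt{2v\ln(2s)}+\tfrac L3\ln(2s).$$
It applies to $\mathbf M_z-\frac qN\mathbf M$ with $L=2$ and $v=\mu$. Also $\mathbb E|n_z-\mu|\le\sqrt\mu\le\mu/20$. So
$$\xi_z=\Big\|\mathbf M_z-\frac qN\mathbf M\Big\|+2|n_z-\mu|$$
has mean at most $\mu/5$. Fix draws for which the average of $\xi_z$ over $Z$ is at most $\mu/5$, and set $B'=B(\zeta)$.

Now let $(w_u)$ satisfy (8), and let $e'$ edges join proportional vectors. Define $\Gamma_z(u,v)=1$ if the pairs $(w_u(z),w_u(\gamma z))$ and $(w_v(z),w_v(\gamma z))$ are nonzero and proportional, and $\Gamma_z(u,v)=0$ otherwise. This matrix consists of all-ones diagonal blocks and zeros. It is therefore positive semidefinite with trace at most $s$.

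Let $D_z$ count the vertices whose pair is zero. By (7), an edge counted in $\mathbf M_z$ has $\Gamma_z(u,v)=1$ unless it touches such a vertex. Thus
$$\mathbf 1^\top\mathbf M_z\mathbf 1-2n_zD_z\le\langle\Gamma_z,\mathbf M_z\rangle\le\frac qN\langle\Gamma_z,\mathbf M\rangle+s\Big\|\mathbf M_z-\frac qN\mathbf M\Big\|.$$
Using $n_zD_z\le\mu D_z+s|n_z-\mu|$, we obtain
$$\mathbf 1^\top\mathbf M_z\mathbf 1\le\frac qN\langle\Gamma_z,\mathbf M\rangle+2\mu D_z+s\xi_z.$$

Average over $z$. The left side averages to $2qe/N$. By Lemma 5, $\langle\Gamma_z,\mathbf M\rangle$ averages to at most $2e'+2e/20$, and $D_z$ to at most $s/20$. Therefore
$$\frac{2q}Ne'\ge\frac{19}{20}\cdot\frac{2qe}N-\frac{\mu s}{10}-\frac{\mu s}5\ge\frac7{40}\mu s.$$
This gives $e'\ge7ns/80>ns/12$. ∎

### A.10 Lemma 7

Put $\lambda=n/(12\log_2K)$. Call $W\subseteq S$ *expanding* if $|W|\ge2$ and every nonempty $U\subseteq W$ is joined to $W\setminus U$ by edges of at least $\lambda\log_2(|W|/|U|)$ different colors. The idea of passing to a well-connected subgraph and connecting it with a subset of the colors comes from Matoušek et al. (2008).

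**Lemma 7 (Expanding Sets Are Rigid).** *Let $W$ be expanding and $q\lambda\ge2N\ln(2\log_2K)$. For all $B''$ in a nonempty Zariski open subset of $\mathbb C^{d\times2q}$, the following holds, with $\pi_a$ formed from $B''$. For every $p\neq0$, any map $P:W\to\mathbb C^d/\mathbb Cp$ satisfying*
$$\pi_a\big(P(u)-P(v)\big)\wedge\pi_a(p)=0\qquad(uv\in M_a,\ u,v\in W)\tag{9}$$
*is constant.*

*Proof.* Consider pairs $(p,P)$ with $P$ nonconstant. Take $p$ up to scale, and $P$ up to scale and additive constants. These pairs form a projective bundle over $\mathbb P^{d-1}$, which is a projective variety. Condition (9) is closed. The matrices $B''$ that admit such a pair therefore form a Zariski closed set, and it suffices to find one matrix outside it.

Fix $z\in Z$. Starting from the empty graph on $W$, add the edges of each color given to $z$, one draw at a time. Suppose the current components are $U_1,\dots,U_\nu$. The expected number of components with an outgoing edge in the next draw is at least
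$$\frac\lambda N\sum_i\log_2\frac{|W|}{|U_i|}\ge\frac\lambda N\,\nu\log_2\nu,$$
by the AM–GM inequality. The number of components drops by at least half the number that have such an edge. So the new count $\nu'$ satisfies $\mathbb E\nu'\le\nu\big(1-\frac{\lambda}{2N}\log_2\nu\big)$. Jensen's inequality gives
$$\mathbb E\log_2\nu'\le\Big(1-\frac\lambda{2N}\Big)\log_2\nu.$$
After $q$ draws, the graph is thus disconnected with probability at most $e^{-q\lambda/(2N)}\log_2K\le\frac12$.

Fix draws for which the graph is connected for at least half of the points $z$, and take $B''=B(\zeta)$. Suppose $(p,P)$ satisfies (9). For each such $z$, (7) shows that $u\mapsto[P(u),p](z)$ is constant on $W$. Hence $[P(u)-P(v),p]$ vanishes on at least half of $Z$, for all $u,v\in W$. By Lemma 5, $P(u)=P(v)$ modulo $p$. ∎

### A.11 Theorem 3

*Proof.* Put $q=\lfloor r/4\rfloor\ge r/8$. Since $N=120^3d$ and $\Lambda\le2d/r$, a large enough $C_0$ ensures $n>\Lambda\log_2(2K)$, $n\ge4\Lambda$, and the conditions on $q$ in Lemmas 6 and 7.

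Suppose some hyperplane is unmatched. By Theorem 2(b), all unmatched hyperplanes pass through the origin. Let $(w_u)_{u\in S}$ be their normals. These are pairwise nonproportional, and $1\le s=|S|\le K$.

**Step 1. A colored graph.** Fix $a\in A$. By Lemma 1, the vertices with $\pi_a(w_u)\ne0$ fall into classes of size at least two, with proportional projections within each class. Choose a matching $M_a$ inside these classes that covers at least two thirds of their vertices. By (5), each vertex has a nonzero projection for at least $3n/4$ colors. So the graph has at least $ns/4$ edges, and (8) holds.

**Step 2. Moving the data subspace.** Keep this graph fixed. Let $\mathcal B$ be the set of complex $d\times r$ matrices for which (8) has a solution in nonzero, pairwise nonproportional complex vectors. By Chevalley's theorem, $\mathcal B$ is constructible and defined over $\mathbb Q$. It contains $B$, whose entries are algebraically independent. So it contains a nonempty Zariski open set and is dense in the Euclidean topology.

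Take $B'$ from Lemma 6. Take one $B''$ that satisfies Lemma 7 for all of the finitely many expanding sets. Let $\bar B=[B',B'',0]$, padded to $r$ columns. Choose $B^{(t)}\in\mathcal B$ converging to $\bar B$, with corresponding unit solutions $w_u^{(t)}$. After passing to a subsequence, $w_u^{(t)}\to\bar w_u$ for every $u$.

**Step 3. An expanding set collapses.** The limits satisfy (8) for $B'$. For $W\subseteq S$, let $e'(W)$ count the edges inside $W$ whose endpoints have proportional limits. Lemma 6 gives $e'(S)>ns/12\ge\lambda s\log_2s$.

Choose a minimal nonempty $W$ with $e'(W)>\lambda|W|\log_2|W|$. Then $|W|\ge2$. Let $U\subset W$ be nonempty and proper. By minimality, the number of counted edges between $U$ and $W\setminus U$ exceeds
$$\lambda\big(|W|\log_2|W|-|U|\log_2|U|-|W\setminus U|\log_2|W\setminus U|\big)\ge\lambda|U|\log_2\frac{|W|}{|U|}.$$
Each color supplies at most $|U|$ of these edges, so $W$ is expanding. The counted edges also connect $W$. Hence all $\bar w_u$ with $u\in W$ are proportional to one unit vector $p$.

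**Step 4. Magnifying the collapsed set.** For large $t$, rescale each $w_u^{(t)}$, $u\in W$, to have Hermitian inner product 1 with $p$. These vectors are distinct and all converge to $p$. Fix $u_0\in W$ and put
$$P^{(t)}(u)=\frac{w_u^{(t)}-w_{u_0}^{(t)}}{\max_{v\in W}\|w_v^{(t)}-w_{u_0}^{(t)}\|}.$$
Along a subsequence, $P^{(t)}\to P$. The limit takes values orthogonal to $p$, vanishes at $u_0$, and has norm 1 at some vertex. It is therefore nonconstant modulo $p$.

For an edge $uv\in M_a$ inside $W$, condition (8) for $B^{(t)}$ gives
$$\pi_a\big(P^{(t)}(u)-P^{(t)}(v)\big)\wedge\pi_a\big(w_v^{(t)}\big)=0.$$
Pass to the limit and keep the coordinates that belong to $B''$. This yields (9) with $P$ nonconstant, contradicting Lemma 7.

So no hyperplane is unmatched. By (1), $f-f^*$ is affine. It vanishes on copies that span $\mathbb R^d$, and is therefore zero. ∎
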